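# Probabilistic convergence conditions and comparison of dimensionality reduction methods with an estimated Lipschitz constant on isotropic Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global optimization methods based on dimensionality reduction replace the unknown Lipschitz constant by the largest observed slope times a reliability parameter $r$. Their standard convergence conditions require this product to exceed a multiple of the true constant, which cannot be checked. We give a guarantee in terms of $r$ alone when the objective is a Gaussian field on the unit cube with stationary isotropic increments and a polynomial trend. The methods use the characteristics of Piyavskij or Strongin and place trials at midpoints. They reduce the dimension either by a Peano curve, keeping the largest slope met so far, or by the adaptive nested scheme, with one estimate that includes the slopes between all trials. At termination they return the exact minimum over the whole grid of the prescribed accuracy with probability at least $1-C\exp(-cr^{1/4})$. The constants depend only on the dimension and the degree of the trend, and not on the covariance or the accuracy. For continuous fields the same bound holds for convergence to the global minimum. In contrast, the classical nested scheme with midpoint trials and a separate estimate in each subproblem can miss the grid minimum with probability arbitrarily close to one, however large $r$ is, already in dimension two.

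*Keywords:* global optimization, dimensionality reduction, adaptive Lipschitz estimate, reliability parameter, Gaussian random fields, operational characteristics.

*2020 MSC:* 65K05, 90C26, 60G60

## 1. Introduction

We study the problem of finding

$$f^*=\min_{y\in P}f(y),\qquad P=[0,1]^N, \tag{1}$$

for a multiextremal function $f$ available only through its values. A computation of one value is called a trial. The problem can be reduced to univariate ones by Peano curves or by nested minimization [1–4], and these are then solved by characteristical algorithms [5] such as those of Piyavskij [6] and Strongin [1]. Since the Lipschitz constant $L$ of $f$ is usually unknown, the algorithms work with

$$m=rM, \tag{2}$$

where $M$ is the largest observed slope and $r>1$ is the reliability parameter.

The sufficient convergence conditions in [1–4] ask that $m$ exceed a multiple of $L$. Hansen, Jaumard and Lu [7] showed that the rule (2) can miss the global minimum however large $r$ is (see also [8]). Nevertheless, one value of $r$ often serves a whole class of randomly generated problems. Grishagin, Israfilov and Sergeyev [4] compare six reduction methods, all with $r=8$, by their operational characteristics, that is, by the share of solved problems against the number of trials. This raises two questions. Can $r$ alone guarantee a probability of success on a broad class of random functions? Does the answer depend on the reduction scheme?

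Earlier work approaches the difficulty in other ways. The methods of [9–11] do without $L$ by continuing to explore the whole domain, and give no guarantee at a stopping moment. For Gaussian objectives, going back to Kushner [12], there are convergence rates [13–15] and stopping rules [16] when the covariance is known. Recent certificates [17] allow a declared family of candidate models. For a known bound on $L$, the cost of a certified solution was determined in [18, 19].

We answer both questions for Gaussian fields with stationary isotropic increments and a polynomial trend. For versions of the two Peano methods and the two adaptive nested methods of [4], the probability of missing the minimum over the grid of the prescribed accuracy is at most

$$\delta(r)=C\exp(-cr^{1/4}). \tag{3}$$

One pair of constants serves all covariances and all accuracies. Thus the field may be rough or analytic, may mix any number of length scales, and may have any number of local minima. For the classical nested scheme with separate estimates, no such bound exists.

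The positive result concerns algorithms that differ from those of [4] in two respects. A new trial is placed at the midpoint of the selected interval, without the value-dependent shift of relative size at most $1/(2r)$. Also, $M$ is taken over a larger set of slopes, specified in Section 2. The constants are not computed, so (3) does not certify a particular value such as $r=8$.

The main difficulty is that the region examined by a method is chosen by the function itself. A union bound over all locations would force $r$ to grow with the accuracy. Instead, we rank locations by the low-frequency part of the field, which is independent of the remainder. We then show that a region large enough to hide a deep well also reveals a proportionally large slope.

Section 2 defines the algorithms and the class of fields. Section 3 proves (3). Section 4 bounds the number of trials, shows how far (3) could be improved, and treats the classical scheme. Section 5 concludes the paper.

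## 2. Reduction schemes and the class of objective functions

Put $h_j=2^{-j}$ and fix an integer $J\ge1$, so that $h_J$ is the accuracy of the search. A *cube of level* $j$, $0\le j\le J$, is a closed dyadic subcube $Q\subset P$ with side $|Q|=h_j$. Cubes form a tree with root $P$. Each cube is counted among its own ancestors and descendants.

A characteristical method keeps a family of intervals, each with a *size* $d$ and two end values $z',z''$. The *quotient* of an interval is $|z''-z'|/d$. An iteration consists of the following steps.

**Step 1.** Update the estimate $M$. Put $m=rM$ if $M>0$, and $m=1$ otherwise.

**Step 2.** Compute for every interval Piyavskij's characteristic

$$R=\frac{md}{2}-\frac{z'+z''}{2}, \tag{4}$$

or, for every interval, Strongin's characteristic (divided here by four)

$$R=\frac{md}{4}+\frac{(z''-z')^2}{4md}-\frac{z'+z''}{2}. \tag{5}$$

**Step 3.** Select an interval with the largest characteristic, resolving ties by a fixed rule. If its size is at most $h_J$, stop.

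**Step 4.** Otherwise, halve the interval and compute the value at its midpoint.

The least value of $f$ computed so far is the *record* $z^\circ$. We use the method names of [4], in which PM refers to (4) and GSA to (5).

*The Peano methods GPM and GGSA.* Let $y:[0,1]\to P$ be a curve that, for every $j$, maps the dyadic intervals of length $2^{-Nj}$ onto the distinct cubes of level $j$. The Hilbert curve is an example, and for $N=1$ one takes $y(x)=x$. Steps 1–4 are applied to $f(y(x))$, starting from $[0,1]$. The size of an interval is its length raised to the power $1/N$. The estimate $M$ is the largest quotient of all intervals that have existed so far. For $N=1$ this is the usual maximum over the current intervals. All trials lie in the grid

$$\Gamma_J=\{y(t2^{-NJ}):t=0,\dots,2^{NJ}\}.$$

*The adaptive nested methods PM-A and GSA-A.* A subproblem in the variable $y_i$ fixes $y_1,\dots,y_{i-1}$ and holds a finite set of points of $[0,1]$, initially $\{0,1\}$. For $i=N$ each point is a trial. For $i<N$ each point opens a subproblem in $y_{i+1}$, and its value is the least value among the trials currently below it. The size of an interval is its length, and Step 3 selects among the intervals of all subproblems. The common estimate $M$ is the maximum of all current quotients and of the slopes $|f(y)-f(y')|/\|y-y'\|$ between trials. Here $\Gamma_J=\{0,h_J,2h_J,\dots,1\}^N$.

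*The classical nested methods PM-C and GSA-C.* Each subproblem is a separate run of Steps 1–4, and its own $M$ is its largest current quotient. For $i<N$ the value at a point is the result of the completed run in $y_{i+1}$. The grid is the same as in the adaptive scheme.

Every run terminates. We call it *successful* if its final record equals $\min_{\Gamma_J}f$, the answer of exhaustive search.

Now fix $B\ge3$. The class $\mathcal G(N,B)$ consists of the fields $f=\pi+g$, where $\pi$ is a polynomial of degree at most $B$ and $g$ is a centred Gaussian field with

$$\mathbb E\,(g(y)-g(y'))^2=2\int_0^\infty\bigl(1-\psi(s(y-y'))\bigr)\,\nu(ds). \tag{6}$$

Here $\nu$ is an **arbitrary** measure on $(0,\infty)$ with $\int\min(1,s^2)\,\nu(ds)<\infty$. The function $\psi$ is the Fourier transform of a symmetric probability distribution on the unit ball, and

$$|\psi(v)|\le B\|v\|^{-1/2}. \tag{7}$$

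The polynomial $\pi$ may be random if it is independent of $g$. In that case we condition on it.

For $N\ge2$, every mean-square continuous centred Gaussian field with stationary isotropic increments has the form (6), up to an independent random linear term [20]. The function $\psi$ then corresponds to the uniform distribution on the sphere and satisfies (7) with $B$ depending only on $N$. So one class contains all these fields, including the Matérn, squared exponential and fractional Brownian fields with all values of their parameters. For $N=1$ it contains the restrictions of the planar fields to a line, for example the Wiener process. A linear change of variables with condition number $\varkappa$ multiplies $B$ by at most $\sqrt\varkappa$.

Below, $c$ and $C$ are positive constants that depend only on $N$ and $B$ and may change from line to line. Numbered constants stay fixed. From (7) and the inequality $1-\psi(kv)\le k^2(1-\psi(v))$, valid for integers $k$, we obtain

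$$1-\psi(v)\ge c\min(1,\|v\|^2). \tag{8}$$

For $E\subset(0,\infty)$, let $g_E$ be the field obtained by restricting $\nu$ to $E$. If $E$ is bounded away from zero, we take $g_E$ stationary, with covariance $\int_E\psi(sv)\,\nu(ds)$. If $E$ is bounded, $g_E$ has entire sample paths, and its partial derivatives of order $t\ge1$ have variance at most $\int_Es^{2t}\nu(ds)$. Adding a constant to $f$ does not affect the methods. We may therefore realize $g$ as a sum of independent components $g_E$ over any finite partition of $(0,\infty)$.

## 3. Convergence of the reduction algorithms with an adaptive estimate

We begin with an auxiliary theorem that makes no reference to a particular algorithm. Fix a nonrandom *node* $y_Q\in Q$ in every cube, and write $F[Q]=F(y_Q)$ for any function $F$.

A *configuration with margin* $\rho$ is a triple $(\mathcal V,z,\mu)$. Here $z\in\mathbb R$, $\mu>0$, and $\mathcal V$ is a family of cubes that contains the ancestors of each of its members. It must have three properties:

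(a) if $Q'\in\mathcal V$ is a child of $Q$, then $|f[Q']-f[Q]|\le\mu|Q|$;

(b) if $Q\in\mathcal V$ has level less than $J$ and $f[Q]\le z+\rho\mu|Q|$, then all children of $Q$ belong to $\mathcal V$;

(c) some cube $Q\in\mathcal V$ of level $J$ has $f[Q]\le z+\mu h_J$.

The configuration is *deceptive* if some cube of level $J$ with $f[Q]\le z$ is not in $\mathcal V$. In the application, $\mathcal V$ is the examined region, $z$ is the record, and $\mu$ is proportional to $M$.

A cube $Q$ of level at most $J-2$ is *flat*, for a given $\mu$, if $|f[Q']-f[Q]|\le2\mu|Q|$ for all its grandchildren $Q'$. Choose two grandchildren at opposite corners of $Q$, and let $\Delta_QF$ be the difference of the values of $F$ at their nodes. A flat cube has $|\Delta_Qf|\le4\mu|Q|$. The two nodes are at least $|Q|/2$ apart. So (8) gives, for $Q$ of level $i$ and $E\subset[2^i,\infty)$,

$$\operatorname{Var}\Delta_Qg_E\ge c_1\nu(E). \tag{9}$$

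**Lemma 1.** *Let $i\le J-2$, $E\subset[2^i,\infty)$, $a^2=\nu(E)>0$ and $x=\mu h_i/a$. For any fixed function $F$, the probability that $n$ given distinct cubes of level $i$ are all flat for $F+g_E$ is at most*

$$\exp\bigl(-cn^{1/(2N)}e^{-Cx^2}\bigr)\ \text{ if }x\ge1,\qquad (x/2)^{cn^{1/(2N)}}\ \text{ if }x\le1. \tag{10}$$

PROOF. On some coordinate axis the cubes have at least $n^{1/N}$ distinct projections. Let $C_0$ be a large integer, and let $q$ be the largest integer with $(q-1)(C_0q+1)+1\le n^{1/N}$. Then $q\ge cn^{1/(2N)}$. Taking every $(C_0q+1)$-th projection, we find cubes $Q_1,\dots,Q_q$ with

$$\operatorname{dist}(Q_\alpha,Q_\beta)\ge C_0q|\alpha-\beta|h_i.$$

By (7), the covariance of $\Delta_{Q_\alpha}g_E$ and $\Delta_{Q_\beta}g_E$ has modulus at most $4Ba^2(C_0q|\alpha-\beta|)^{-1/2}$ for $\alpha\ne\beta$. The sum of these bounds over $\beta$ is at most $16Ba^2C_0^{-1/2}$, which is below $c_1a^2/2$ for large $C_0$. By (9), the covariance matrix dominates $(c_1a^2/2)I$.

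Consequently, the vector of differences is the sum of a vector with independent $\mathcal N(0,c_1a^2/2)$ coordinates and another vector independent of it. Condition on the latter. The probability in question is then at most $\mathbb P(|\xi|\le Cx)^q$, where $\xi$ is standard normal. The base of this power is at most $1-e^{-Cx^2}$ for $x\ge1$ and at most $(x/2)^c$ for $x\le1$. ∎

We use two standard facts about centred Gaussian families with standard deviations at most $\sigma$ [21]. Let $Z$ be the supremum of the absolute values of the family.

(G1) If $Z<\infty$ almost surely, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2\sigma^2)}$ for $t>0$. This is the Borell–TIS inequality.

(G2) For $\Omega\ge2$ we have $\mathbb EZ\le C\sigma\sqrt{\ln\Omega}$ if the family has at most $\Omega$ members. By Dudley's bound, the same holds for a continuous field on a cube of side $h$ whose increments have standard deviation at most $\sigma\Omega\|y-y'\|/h$.

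**Theorem 1.** *For every $f\in\mathcal G(N,B)$, every $J$ and every choice of nodes, the probability that a deceptive configuration with margin $\rho$ exists is at most $C\exp(-c\rho^{1/4})$.*

PROOF. We may suppose that $\rho$ exceeds a large constant. Let $\Lambda=2^\lambda$ be the largest power of two with $32\Lambda\le\rho$. After rounding $\mu$ up, it suffices to consider configurations with margin $16\Lambda$ in which $\mu$ is an integer power of two.

*Part 1. Properties of a configuration.* Induction with (a) and (b) gives the following. If $Q\in\mathcal V$, $f[Q]\le z+K\mu|Q|$ and $(K+2)2^w\le16\Lambda$, then the descendants at most $w$ levels below $Q$ belong to $\mathcal V$, and their values are within $2\mu|Q|$ of $f[Q]$.

Put $J'=J-2$. For a function $F$, let $\mathcal T(F,K)$ be the family of cubes of level at most $J'$ all of whose ancestors $Q'$ satisfy $F[Q']\le z+K\mu|Q'|$. The choice $K=3\Lambda$, $w=2$ gives:

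(P1) every cube of $\mathcal T(f,3\Lambda)$ is flat and belongs to $\mathcal V$ together with its grandchildren.

Let $Q_j^\circ$ be the ancestor of level $j$ of the cube in (c). By (a), $f[Q_j^\circ]\le z+2\mu h_j$. The choice $K=2$, $w=\lambda$ gives:

(P2) $Q_j^\circ\in\mathcal T(f,\Lambda)$ for $j\le J'$, and for every $j$ the descendants at most $\lambda$ levels below $Q_j^\circ$ belong to $\mathcal V$.

In particular, all cubes of level at most $\lambda$ belong to $\mathcal V$, so we may assume $J>\lambda$. Their values are within $2\mu$ of $f[P]$ and do not exceed $z+4\mu$. Hence all cubes of level $\lambda-2$ belong to $\mathcal T(f,\Lambda)$.

Put $\eta=1/(24(N^2+1))$. Let $D=2^\ell$ be the largest power of two not exceeding $c_2\sqrt\Lambda$, where the small constant $c_2$ is chosen in Part 5. Then $\ell\le\lambda-2$. For $\ell\le j\le J'+1$ define

$$T_j=g_{[2^j,\infty)},\qquad F_j=f-T_j,\qquad a_j^2=\nu([2^j,\infty)).$$

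For $\ell\le j\le J'$ let $g_j=T_j-T_{j+1}$. Let $\mathcal F_j$ be the $\sigma$-field generated by $F_\ell,g_\ell,\dots,g_{j-1}$. The remaining components are independent of it. Finally, put

$$u=\max_{\ell\le j\le J'}a_j/h_j.$$

*Part 2. Ranking the cubes.* Fix $\mu$, an index $j\in[\ell,J']$, and $i\le j$ such that $x=x_{ij}=\mu h_i/a_j\ge1$. Arrange the cubes of level $i$ in increasing order of

$$\max\{F_j[Q']-2\Lambda\mu|Q'|:\ Q'\text{ is an ancestor of }Q\},$$

with a fixed rule for ties. This order is $\mathcal F_j$-measurable. For **every** $z$, the cubes of level $i$ in $\mathcal T(F_j,2\Lambda)$ form an initial segment of it.

Let $\mathcal S_{ij}$ consist of the first $n(x)=\lceil(\Lambda e^{x^2})^{C_1}\rceil$ cubes. If there are fewer cubes, or if $a_j=0$, it consists of all of them. Let $A_{ij}$ be the event that

(i) $\mathcal S_{ij}$ contains all cubes of level $i$ or contains a cube that is not flat, and

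(ii) $|T_j[Q]|\le\Lambda\mu|Q|$ for every cube $Q$ that belongs to $\mathcal S_{ij}$ or whose parent does.

If $a_j=0$, this event is certain. Otherwise, condition on $\mathcal F_j$. For $C_1$ large enough, Lemma 1 and the Gaussian tail bound give

$$\mathbb P(A_{ij}^c)\le\exp\bigl(-c\,n(x)^{1/(2N)}e^{-Cx^2}\bigr)+Cn(x)e^{-\Lambda^2x^2/8}\le e^{-c\Lambda^2x^2}. \tag{11}$$

Suppose that $A_{0j},\dots,A_{ij}$ occur. We claim that every configuration with this $\mu$ satisfies, at each level $t\le i$,

$$\mathcal T_t(f,\Lambda)\subset\mathcal T_t(F_j,2\Lambda)\subset\mathcal T_t(f,3\Lambda),\qquad\mathcal T_t(F_j,2\Lambda)\subset\mathcal S_{tj}. \tag{12}$$

The subscript $t$ selects the cubes of level $t$.

For $t=0$ the first two inclusions follow from (ii). Suppose they hold at level $t$. By (P1), $\mathcal T_t(F_j,2\Lambda)$ is then an initial segment consisting of flat cubes, so (i) gives the third inclusion. Now (ii) bounds $f-F_j$ at the nodes of the children of these cubes. This gives the first two inclusions at level $t+1$ and proves the claim.

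*Part 3. Configurations with $\mu<u$ are unlikely.* Put $X=u/\mu>1$ and $t_0=\sqrt{\ln(eX)}$. Choose $k\in[\ell,J']$ with $a_k/h_k=u$, so that $x_{ik}=2^{k-i}/X$.

Let $i\ge0$ be the largest index with $x_{ik}\ge t_0$. Then $i<k$ and $x_{ik}<2t_0$. Let $\mathcal C$ be the family of descendants of level $k$ of the cubes in $\mathcal S_{ik}$. If there is no such index, then $2^k<t_0X$, and we let $\mathcal C$ contain all cubes of level $k$. In both cases $\mathcal C$ is $\mathcal F_k$-measurable and has at most

$$n(2t_0)(2t_0X)^N\le(\Lambda X)^C$$

members. By (11), (12) and (P2), outside an event of probability $C(eX)^{-c\Lambda^2}$, every configuration with this $\mu$ has $Q_k^\circ\in\mathcal C$.

Since $\ell+2\le\lambda$, properties (P2) and (a) show that all $D^N$ descendants of level $k$ of $Q^\circ_{k-\ell}$ are flat. Condition on $\mathcal F_k$ and apply Lemma 1 with $x=1/X$. For each member of $\mathcal C$, its ancestor of level $k-\ell$ has this property with probability at most $(2X)^{-c\sqrt D}$. So the probability that any configuration with this $\mu$ exists is at most

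$$C(eX)^{-c\Lambda^2}+(\Lambda X)^C(2X)^{-c\sqrt D}.$$

The values of $X$ form a geometric progression with ratio two, and $D$ has the order of $\sqrt\Lambda$. The sum over all $\mu<u$ is therefore at most $Ce^{-c\sqrt D}$.

*Part 4. High frequencies for $\mu\ge u$.* Let $\partial^2$ stand for any second partial derivative. For a cube $Q$ of level $j\in[\ell,J']$, let $Z_Q$ be the supremum of $|T_j[Q']|$ over the descendants $Q'$ of $Q$ and of $h_j^2|\partial^2g_j(y)|$ over $y\in Q$. We show that, outside an event of probability $Ce^{-c\Lambda}$, every configuration with $\mu\ge u$ satisfies

$$Z_Q\le\eta\Lambda\mu|Q|\quad\text{for all }Q\in\mathcal T(f,\Lambda)\text{ of level at least }\ell. \tag{13}$$

This is trivial if $u=0$. Otherwise fix $\mu$, and put $X=\mu/u\ge1$ and $x_j=x_{jj}\ge X$.

The variables defining $Z_Q$ are independent of $\mathcal F_j$ and have standard deviations at most $4a_j$. Write $T_j=g_j+\dots+g_{J'-1}+T_{J'}$, and apply (G2) to each term and to $\partial^2g_j$. Since $a_i\le\mu h_i$,

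$$\mathbb EZ_Q\le C\sum_{i=j}^{J'}a_i\sqrt{1+i-j}\le C\mu h_j.$$

By (G1), $\mathbb P(Z_Q>\eta\Lambda\mu h_j)\le e^{-c\Lambda^2x_j^2}$.

Let $E_j$ be the event that $A_{0j},\dots,A_{jj}$ occur and that $Z_Q\le\eta\Lambda\mu h_j$ for all $Q\in\mathcal S_{jj}$. Then

$$\mathbb P(E_j^c)\le e_j:=\exp(-c_3\Lambda^2x_j^2),$$

where $e_j=0$ if $a_j=0$. By (12), the events $E_\ell,\dots,E_{J'}$ together imply (13). However, $\sum e_j$ need not be small when there are many levels. We show that in this case a configuration with the given $\mu$ is itself unlikely.

Call $j\in[\ell,J']$ *productive* if $a_j>0$ and $a_{j+1}^2\le a_j^2/2$. Let $Q_j$ be the first cube of $\mathcal S_{jj}$, and let

$$W_j=\{|\Delta_{Q_j}F_{j+1}|>\sqrt\Lambda\,\mu h_j\}\in\mathcal F_{j+1}.$$

For productive $j$, inequality (9) applied to $g_j$ gives

$$\mathbb P(W_j\mid\mathcal F_j)\ge p_j:=\exp(-C_2\Lambda x_j^2).$$

For other $j$ put $p_j=0$. Let $k$ be the first index at which $\sum_{j\le k}p_j\ge\Lambda X^2$, or $k=J'$ if this threshold is never reached. The index $k$ is not random.

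If $j<J'$ is not productive, then either $e_j=0$ or $x_j^2\ge2x_{j+1}^2$. In both cases $e_j\le e_{j+1}/2$. If $j$ is productive, then $e_j\le p_j\exp(-c_3\Lambda^2X^2/2)$. Therefore

$$\sum_{j\le k}e_j\le2e_k+2\sum_{\substack{j\le k\\ j\text{ productive}}}e_j\le2(\Lambda X^2+2)e^{-c_3\Lambda^2X^2/2}.$$

Outside an event of this probability, $E_\ell,\dots,E_k$ all occur. If the threshold is never reached, this gives (13).

Suppose the threshold is reached. With probability at least $1-e^{-\Lambda X^2}$, some $W_j$ with $j\le k$ occurs. Let $\tau$ be the first such index. Given $\mathcal F_{\tau+1}$, the variable $\Delta_{Q_\tau}T_{\tau+1}$ is centred Gaussian with standard deviation at most $2\mu h_\tau/X$. Except with probability $2e^{-c\Lambda X^2}$, its modulus is at most $(\sqrt\Lambda-4)\mu h_\tau$, and then $Q_\tau$ is not flat.

On the other hand, suppose that $E_\tau$ occurs and a configuration with this $\mu$ exists. By (P2) and (12), the initial segment $\mathcal T_\tau(F_\tau,2\Lambda)$ is nonempty, so it contains $Q_\tau$. By (12) and (P1), $Q_\tau$ is flat. Hence no such configuration exists outside the exceptional events.

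In either case, the probability that a configuration with this $\mu$ violates (13) is at most $Ce^{-c\Lambda X^2}$. Summation over $\mu\ge u$ gives $Ce^{-c\Lambda}$.

*Part 5. Low frequencies.* Put $b^2=\int_{(0,D)}s^2\nu(ds)$ and $q=8ND$. We may assume $q\ge B$. Let $U$ be the remainder of the Taylor expansion of $g_{(0,D)}$ at the origin after degree $q$. Let $\|U\|_*$ be the maximum of $|U|$ and $|\partial^2U|$ on $P$. Derivatives of order $t$ have standard deviation at most $bD^{t-1}$, so

$$\mathbb E\|U\|_*\le b\sum_{t>q}t^2\frac{(ND)^t}{t!}\le b\sum_{t>q}t^2e^{-t}\le be^{-2D}.$$

Thus $\|U\|_*\le be^{-D}$ except with probability $e^{-D}$. By (8), $\Delta_Pf$ has variance at least $cb^2/D^2$, so $|\Delta_Pf|\ge4be^{-D}$ except with probability $CDe^{-D}$. Also $a_\ell\le u/D$, so $|T_\ell|\le u$ at all nodes of level $\lambda$ except with probability $2\Lambda^Ne^{-D^2/2}$. We exclude these three events, whose total probability is at most $Ce^{-cD}$.

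Consider any configuration with $\mu\ge u$. The root is flat, and hence $\|U\|_*\le\mu$. The polynomial $H=F_\ell-U-f[P]$ has degree at most $q$ and satisfies $|H|\le4\mu$ at all nodes of level $\lambda$. Markov's inequality $\max|p'|\le2q^2\max|p|$, valid for polynomials of degree at most $q$ on $[0,1]$, gives

$$\max_P|H|\le4\mu+2Nq^2\Lambda^{-1}\max_P|H|.$$

Choose $c_2$ so small that $4Nq^2\le\Lambda$ and $32q^4\le\eta\Lambda^2/8$. Then $\max_P|H|\le8\mu$. Two more applications of Markov's inequality yield

$$|\partial^2F_\ell|\le(32q^4+1)\mu\le\eta\Lambda^2\mu/4\quad\text{on }P. \tag{14}$$

*Part 6. No configuration is deceptive.* Outside an event of probability $C\exp(-c\Lambda^{1/4})$, every configuration has $\mu\ge u$ and satisfies (13) and (14). Take $Q\in\mathcal T(f,\Lambda)$ of level $j\ge\lambda-2$. Applying (13) to its ancestors, we obtain on $Q$

$$|\partial^2F_j|\le\frac{\eta\Lambda^2\mu}{4}+\sum_{i=\ell}^{j-1}\frac{\eta\Lambda\mu}{h_i}\le\frac{2\eta\Lambda\mu}{h_j}.$$

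By Taylor's formula and (13), there is an affine function $A$ that differs from $f$ at the nodes of all descendants of $Q$ by at most

$$\omega=(N^2+1)\eta\Lambda\mu h_j=\Lambda\mu h_j/24.$$

Take the grandchildren at two opposite corners where $A$ is largest and smallest. The values of $A$ at their nodes differ by at least half the oscillation of $A$ on $Q$. Since $Q$ is flat, this oscillation is at most $8\mu h_j+4\omega$. Hence any two descendants $Q',Q''$ of $Q$ satisfy

$$|f[Q']-f[Q'']|\le8\mu h_j+6\omega\le\Lambda\mu h_{j+1}. \tag{15}$$

Let $Q^*$ be a cube of level $J$ with $f[Q^*]\le z$, and let $Q_j^*$ be its ancestors. By Part 1, $Q^*_{\lambda-2}\in\mathcal T(f,\Lambda)$. If $Q_j^*\in\mathcal T(f,\Lambda)$ and $\lambda-2\le j<J'$, then (15) gives $f[Q^*_{j+1}]\le z+\Lambda\mu h_{j+1}$. By induction $Q^*_{J'}\in\mathcal T(f,\Lambda)$, and (P1) gives $Q^*\in\mathcal V$. ∎

We now turn to the algorithms of Section 2. Let $\kappa=1/2$ for (4) and $\kappa=1/4$ for (5). Every current quotient is at most $M$. So for $M>0$,

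$$\bigl|R-\kappa rMd+\min(z',z'')\bigr|\le Md. \tag{16}$$

For $r\ge4$, an interval with end value $z^\circ$ has $R\ge-z^\circ$. Therefore, at every iteration the selected interval satisfies

$$\min(z',z'')\le z^\circ+rMd. \tag{17}$$

This also holds for $M=0$, since all values are then equal.

At termination with $M>0$, the largest characteristic is at most $(\kappa r+1)Mh_J-z^\circ$. An interval with $d>h_J$ has $d\ge2^{1/N}h_J$. By (16), if $r$ exceeds a constant, every such interval satisfies

$$\min(z',z'')\ge z^\circ+c_4rMd. \tag{18}$$

**Theorem 2.** *Let $f\in\mathcal G(N,B)$. Let GPM, GGSA, PM-A or GSA-A be run as defined in Section 2, with any $r>1$ and $J\ge1$. Then the run is successful with probability at least $1-\delta(r)$, where $\delta(r)=C\exp(-cr^{1/4})$ and the constants depend only on $N$ and $B$.*

*If $f$ has continuous sample paths and the stopping rule is omitted, then the record converges to $f^*$ with probability at least $1-\delta(r)$.*

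PROOF. We may assume that $r$ exceeds a large constant. If $M=0$ at termination, the characteristic increases with the size. All intervals then have size $h_J$, and the whole grid has been evaluated. So let $M>0$. We show that an unsuccessful run produces a deceptive configuration with $z=z^\circ$ and margin $cr$, for one of at most $2^N$ fixed choices of nodes.

*Peano methods.* Each cube corresponds to a dyadic interval. Take as nodes the images of the left ends of these intervals or, as a second choice, of the right ends. Let $\mathcal V$ consist of the cubes whose intervals have appeared during the run, and put $\mu=(N+1)M$.

Suppose an interval has been obtained from that of $Q$ by at most $N$ halvings. Consecutive intervals in this chain share an end, so its end values are within $\mu|Q|$ of $f[Q]$. This gives (a).

If $Q\in\mathcal V$ has a child outside $\mathcal V$, then some such interval is still current and has size greater than $|Q|/2\ge h_J$. By (18),

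$$f[Q]\ge z^\circ+(c_4r/2-N-1)M|Q|,$$

which gives (b). Also by (18), a current interval with end value $z^\circ$ has size $h_J$, which gives (c).

If the run is unsuccessful, some interval of size $h_J$ has an end with value below $z^\circ$, and this interval has not appeared. The configuration is then deceptive for one of the two choices of nodes.

*Adaptive nested methods.* Put $\tilde f(v)=\min_w(f(w)+M\|v-w\|)$, where $w$ ranges over the trials. This function has Lipschitz constant $M$ and agrees with $f$ at the trials. We claim that if the coordinates of $v\in P$ are multiples of $h_j$, $j\le J$, and $v$ is not a trial, then

$$\tilde f(v)\ge z^\circ+(c_4r-\sqrt N)Mh_j. \tag{19}$$

To see this, descend from the root subproblem. In the variable $y_i$ choose the point $v_i$ if it is present. Otherwise choose an end of the current interval containing $v_i$. Such an interval is dyadic and has length at least $2h_j$. The descent ends at a trial $w\ne v$. Let $d$ be the largest length of the intervals used. Then $\|w-v\|\le\sqrt Nd$. The value of every point on the path is at most $f(w)$, so (18) gives $f(w)\ge z^\circ+c_4rMd$. This proves (19).

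Take as nodes the corners of one fixed type, which gives $2^N$ choices. Let $\mathcal V$ consist of the cubes for which the nodes of all ancestors are trials, and put $\mu=\sqrt NM$. Property (a) follows from the definition of $M$. Property (b), with margin $cr$, follows by applying (19) to the nodes of the children. For (c), take a cube of level $J$ containing a record trial. Each of its ancestors $Q$ has $\tilde f[Q]\le z^\circ+\mu|Q|$, so its node is a trial by (19). Finally, a grid point with value below $z^\circ$ is not a trial, and for one of the choices it is the node of a cube of level $J$.

In both cases Theorem 1 gives the first assertion.

For the second assertion, note that the runs for different $J$ are initial parts of one infinite run. By continuity, $\min_{\Gamma_J}f\to f^*$. If the limit of the record exceeds $f^*$, the runs are unsuccessful for all large $J$. By Fatou's lemma, this event has probability at most $\delta(r)$. ∎

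## 4. Operational characteristics and comparison of the schemes

Theorem 2 controls one coordinate of the operational characteristic, the probability of success. For the Peano methods we next bound the other coordinate, the number of trials. We also show that a uniform failure probability $\beta$ requires $r$ to grow at least like a power of $\ln(1/\beta)$.

The examples below use smooth stationary isotropic fields whose values on a given finite grid are independent. A suitable covariance is the convolution of a sufficiently narrow smooth radial bump with itself.

**Theorem 3.** *Consider GPM or GGSA as defined in Section 2, with $r\ge4$.*

*(i) Let $f\in\mathcal G(N,B)$ have Lipschitz sample paths, with a random constant $L>0$ unknown to the method. With probability at least $1-J\delta(r)$, the final record is at most $f^*+\sqrt NLh_J$ and the number of trials is at most*

$$Cr^N\int_P\frac{L^N\,dy}{(f(y)-f^*+Lh_J)^N}. \tag{20}$$

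*(ii) There are an accuracy $h_J$ and a smooth stationary isotropic Gaussian field with a quadratic trend for which the run is unsuccessful with probability at least $\exp(-Cr^2\ln r)$.*

PROOF. (i) With the stated probability, the runs with accuracies $h_1,\dots,h_J$ are all successful. The grid $\Gamma_j$ meets every cube of level $j$. So whenever an interval of size at most $h_j$ is selected, the record is at most $f^*+\sqrt NLh_j$. For $j=0$ this is trivial. Also $M\le2\sqrt NL$ throughout the run.

Suppose an interval with $h_{j+1}<d\le h_j$ is halved. By (17), $f\le f^*+CrLh_j$ on the corresponding cube of level $j$. Each cube corresponds to fewer than $2^N$ such intervals. Hence the number of trials is at most

$$2+2^N\sum_{j<J}h_j^{-N}\operatorname{vol}\{y\in P:f(y)-f^*+Lh_J\le CrLh_j\}.$$

Summing the geometric series for each fixed $y$ gives (20).

(ii) Choose $J$ with $c_5/(2r)<h_J\le c_5/r$, where $c_5$ is small. Let $\pi(y)=\|y-y(0)\|^2$. Let the values of $g$ on $\Gamma_J$ be independent with variance $h_J^2/(C_3\ln r)$, where $C_3$ is large.

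A point belongs to at most $2^N$ cubes of level $J$. So $\Gamma_J$ has at least $c2^{NJ}$ points at distance at least $1/4$ from $y(0)$. For a suitable constant $w$, one of them, $v$, does not belong to $\Gamma_{J-w}$. With probability at least $\exp(-Cr^2\ln r)$, we have $g(v)\le-N-1$ and $|g|\le h_J$ at all other grid points. On this event $v$ is the unique grid minimizer.

Until $v$ is evaluated, $M\le C$ and $z^\circ\le h_J$. The point $v$ can be reached only by halving an interval of size at most $h_{J-w}$. Its ends are mapped within distance $Ch_J$ of $v$, so their values are at least $1/64-h_J$. For small $c_5$ this contradicts (17). Hence $v$ is never evaluated. ∎

A deterministic method that is given a Lipschitz bound with a fixed relative margin, and must certify an error of order $Lh_J$, needs a number of trials proportional to the integral in (20). This is proved in [19, Theorem 3], and earlier up to a logarithm in [18]. In Theorem 3(i), a failure probability $\beta\le1/2$ is obtained with $r=C\ln^4(J/\beta)$. On our class, therefore, not knowing $L$ costs at most a factor $C\ln^{4N}(J/\beta)$ compared with that benchmark.

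It remains to consider the classical nested scheme. Its outer run sees only the minima of the inner problems. Minimization can suppress the typical fluctuations of the field while preserving rare deep ones, and this defeats the outer estimate.

**Theorem 4.** *Let $N=2$. There is an absolute constant $r_0$ with the following property. For every $r\ge r_0$ and every $\beta>0$, there are an accuracy $h_J$ and a smooth stationary isotropic Gaussian field with a cubic trend on which PM-C and GSA-C, as defined in Section 2, are unsuccessful with probability at least $1-\beta$.*

PROOF. Let $\Phi$ be the standard normal distribution function. Fix a large $K$, and put $\gamma=e^{-K^2}$ and $p=\Phi(-K)$. With $r$ and $K$ fixed, we let $J\to\infty$. Put $n=2^J$ and

$$f(y)=\gamma ny_1+\varphi(y_2)+g(y),\qquad\varphi(t)=Jn\,t(1-t)^2+bt. \tag{21}$$

The values of $g$ on $\Gamma_J$ are independent standard normal variables. The number $b\in[0,J^{2/3}]$ is chosen below.

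*The inner runs are exact.* With probability tending to one, $|g|\le3\sqrt J$ on $\Gamma_J$. On every line $y_1=i/n$, the grid values then have Lipschitz constant at most $2Jn$. The trial at $y_2=1/2$ gives $M\ge Jn/5$, and halving cannot decrease $M$. For $r\ge r_0$, inequality (18) shows that no grid point of the line lies below the final inner record.

*The minima over the lines.* Let $Y_i$ be the minimum of $\varphi(t)+g(i/n,t)$ over the grid points $t>0$. Its median depends continuously on $b$. For large $J$ it is below $-K$ when $b=0$ and positive when $b=J^{2/3}$. Choose $b$ so that the median equals $-K$.

At all grid points $t>0$ we have $\varphi(t)\ge b-1$. At the last $\lfloor n^{1/3}\rfloor$ of them we have $\varphi(t)\le b+1$. It follows that $-K\le b+1-c\sqrt J$, so $\varphi(t)+K\to\infty$ uniformly over the grid points $t>0$. Consider

$$-\ln\mathbb P(Y_i>-K+s)=-\sum_{t>0}\ln\bigl(1-\Phi(s-K-\varphi(t))\bigr).$$

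This sum equals $\ln2$ at $s=0$. Termwise comparison shows that it tends to infinity for fixed $s>0$ and to zero for fixed $s<0$. Thus $Y_i\to-K$ in probability. The Gaussian Poincaré inequality gives $\operatorname{Var}Y_i\le1$, so the convergence also holds in $L^1$.

At $y_1=i/n$ the outer run receives the value $\gamma i-K+Z_i$, where

$$Z_i=K+\min\{Y_i,\,g(i/n,0)\},\qquad|Z_i|\le|Y_i+K|+\bigl(-K-g(i/n,0)\bigr)_+.$$

For large $J$, both $\mathbb P(|Z_i|>\gamma)$ and $\mathbb E|Z_i|$ are at most $2p$. Consequently, for every $d\ge1$,

$$\mathbb P(|Z_i|>\gamma d)\le2p\min\{1,(\gamma d)^{-1}\}. \tag{22}$$

*The outer run.* Measure lengths in grid steps. Call a dyadic interval $[i,i+d]\subset[0,n]$, $d\ge1$, *near* if $i\le(6r+5)d$. There are at most $6r+6$ near intervals of each length. By (22), except with probability $CrpK^2$, every near interval has $|Z|\le\gamma d$ at both ends.

On this event, every interval created by the outer run is near. The initial interval is near. If all current intervals are near, then $M\le3\gamma$ and $z^\circ\le\gamma-K$. By (17), the selected interval satisfies

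$$\gamma(i-d)\le\gamma+3r\gamma d.$$

So $i\le(3r+2)d$, and both halves are near.

A positive end of a dyadic interval of length $d$ is at least $d$, and $|Z_0|\le\gamma$. Therefore every value received by the outer run is at least $-K-\gamma$.

On the other hand, except with probability at most $\exp(-\Phi(-K-2)/\gamma)$, some $i\le1/\gamma$ has $g(i/n,0)<-K-2$. Then $f(i/n,0)<-K-1$, and the run is unsuccessful. Both $rpK^2$ and $\exp(-\Phi(-K-2)/\gamma)$ tend to zero as $K\to\infty$. It remains to take first $K$ and then $J$ sufficiently large. ∎

## 5. Conclusion

On Gaussian fields with stationary isotropic increments and a polynomial trend, the reliability parameter controls the probability of success of the Peano and adaptive nested methods defined in Section 2. Their failure probability is at most $C\exp(-cr^{1/4})$, uniformly in the covariance and the accuracy. The classical nested scheme with separate estimates has no such guarantee, because its outer run does not see the slopes found by the inner runs. The loss of information discussed in [4] as a cause of extra trials can thus also destroy reliability.

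Several questions remain open. The proof needs nodes that do not depend on the values of the field, so it does not cover the value-dependent placement of trials used in [4]. For the Peano methods, the optimal exponent of $r$ lies between $1/4$ and $2$. We also do not know whether a shared estimate makes the classical scheme uniformly reliable, or whether some uniform bound holds without the decay condition (7).
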